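# The Pool Sizes That Suffice for Maxpooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A max over $d$ values can be imitated by an affine combination of maxes over smaller subsets. The least uniform error depends on the set $R$ of subset sizes that are allowed. We ask which sets $R$ suffice, and prove an analogue of Müntz's theorem: the error tends to zero if and only if $\Pi=\prod_{r\in R}(1-r/d)$ does. Whenever $|R|\sum_{r\in R}r=O(d^2)$, we determine the error up to constant factors. It is $\Pi/\sqrt{1+v}$, where $v=\sum_{r\in R}\frac rd(1-\frac rd)$.

When all sizes are $o(d)$, the limiting error depends only on their sum divided by $d$. We identify the limit and evaluate it in closed form at infinitely many points. The results also sharpen the classical case $R=\{0,\dots,n\}$: for $n\le d^{2/3}$, the best degree-$n$ approximation to the OR of $d$ bits has error of order $e^{-n^2/2d}/(1+n/\sqrt d)$.

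## 1 Introduction

Designers of convolutional networks have long debated whether max pooling can be traded for simpler operations (Springenberg et al., 2014). Matoba, Dimitriadis and Fleuret (2022) made one version of the question precise. They fix a set $R$ of pool sizes, allow any affine combination of maxes over subsets of those sizes, and write $\operatorname{err}(R)$ for the least uniform error in approximating the max of all $d$ inputs on the unit cube. They obtain

$$\operatorname{err}(\{d-1\})=\frac1{2d-1},\qquad \operatorname{err}(\{0,d-1\})=\frac1{2d},\qquad \operatorname{err}(\{0,1,\dots,d-1\})\le 2^{-d},$$

and tabulate the other choices of $R$ numerically for $d\le4$.

This paper asks how the error depends on $R$ in general. Are the sizes $1,2,4,8,\dots$ enough? Does it matter if all the even sizes are missing? How many small sizes are worth one large one?

The answer has a simple description. Draw one random pool of each allowed size, independently, and count the pools that contain the largest input. The optimal error is essentially the probability that this count is zero, divided by one plus its standard deviation. We prove this up to constant factors for a wide range of $R$, and with the sharp exponent for every $R$ of density zero. For all $R$, we determine the exponent to within a factor of two. For small pools we go further and find the limit of the error itself.

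These results concern combinations of subset maxes. They are not lower bounds for ReLU networks with free weights, for which other constructions are available (Safran et al., 2024; Bakaev et al., 2026; Rueß et al., 2026).

### 1.1 Notation

A *subpool max of order $r$* is a function $x\mapsto\max_{i\in J}x_i$ with $J\subseteq\{1,\dots,d\}$ and $|J|=r$. The average of all of them is $S(x;r,d)$. For $R\subseteq\{0,\dots,d-1\}$, let $\mathcal M_d(R)$ be the span of the subpool maxes with orders in $R$, where order $0$ stands for the constants. Then

$$\operatorname{err}(R)=\min_{f\in\mathcal M_d(R)}\ \max_{x\in[0,1]^d}\big|f(x)-\max_i x_i\big|.$$

Throughout, $0\in R$. We put $R^+=R\setminus\{0\}$, $n=|R^+|$, $\lambda_r=1-r/d$, and

$$\Pi=\prod_{r\in R}\lambda_r,\qquad \tau=\sum_{r\in R}\frac rd,\qquad v=\sum_{r\in R}\lambda_r(1-\lambda_r).$$

The count described above has mean $\tau$ and variance $v$, and vanishes with probability $\Pi$. Note that $v\le\tau\le\log(1/\Pi)$. Logarithms are natural, and $\asymp$ means equality up to absolute constant factors.

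The Wiener algebra $W$ consists of the power series $F(w)=\sum_{j\ge0}a_jw^j$ with $\|F\|_W=\sum|a_j|<\infty$. The Hardy space $H^2$ is defined in the same way, with $\|F\|_2^2=\sum|a_j|^2$.

## 2 The approximation problem for a set of orders

In this section we reduce the problem to one about $d+1$ numbers, and recall what is known about it.

### 2.1 From the cube to a line

For $0\le r\le d$ define a vector $\phi_r$ by

$$\phi_r(m)=\binom mr\Big/\binom dr,\qquad m=0,\dots,d,$$

and let $V=\operatorname{span}\{\phi_r:r\in R\}$. The vector $\phi_d$ is the indicator of $m=d$. The first part of the next lemma restates the linear program of Matoba et al. (2022). The second part shows that nothing is lost by assuming $0\in R$.

**Lemma 1.** *We have*

$$\operatorname{err}(R)=\min_{g\in V}\|\phi_d-g\|_\infty=\max\{\psi(d):\psi\perp V,\ \|\psi\|_1\le1\}.\tag{1}$$

*If $R^+\neq\emptyset$, then $\operatorname{err}(R^+)=\operatorname{err}(R)/(1-\operatorname{err}(R))$.*

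*Proof.* The difference between an estimator and the max is affine on each simplex where the ordering of the coordinates is fixed. Its largest absolute value is therefore attained on $\{0,1\}^d$. Averaging over permutations does not increase the error, so we may use only the constants and the functions $S(x;r,d)$. At a vertex with $m$ zeros, $1-S(x;r,d)=\phi_r(m)$ and $1-\max_ix_i=\phi_d(m)$. This gives the first equality. The second is linear programming duality.

If $f\in\mathcal M_d(R^+)$ has error $\epsilon$, then checking the vertices shows that $(\epsilon+f)/(1+\epsilon)$ has error $\epsilon/(1+\epsilon)$. Conversely, if $\beta_0+f$ has error $\epsilon\le1/2$, then $|\beta_0|\le\epsilon$, and $f/(1-\beta_0)$ has error at most $\epsilon/(1-\epsilon)$. ∎

### 2.2 Consecutive orders and orders with gaps

When $R=\{0,\dots,n\}$, the space $V$ consists of all polynomials of degree at most $n$. By symmetrization, $\operatorname{err}(R)$ is then the error of the best degree-$n$ approximation to OR on $\{0,1\}^d$.

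This case is well studied. Linial and Nisan (1990) and Nisan and Szegedy (1994) located the threshold at $n\asymp\sqrt d$. Beyond it, the work of Kahn et al. (1996) and Buhrman et al. (1999) gives the error as $\exp(-\Theta(n^2/d))$. Erdélyi (2014) gives explicit, unequal constants in the equivalent degree bounds, and Sherstov (2018) gives explicit approximants. The least-squares version is solved by discrete orthogonal polynomials (see Krasikov, 2004), which fixes the uniform error to within a factor $\sqrt{d+1}$.

When $R$ has gaps, $V$ is a discrete relative of the Müntz space spanned by $\{y^r:r\in R\}$ on $[0,1]$. Müntz's theorem ties density of such spaces to the divergence of $\sum1/r$ (Borwein and Erdélyi, 1995). Our target $\phi_d$ sits at the right endpoint, so the closer precedent is the inequality of Newman (1976): the largest value of $\|yp'(y)\|_\infty/\|p\|_\infty$ on a Müntz space is of order $\sum r$. That inequality requires $p$ to be bounded on a whole interval, whereas (1) constrains only $d+1$ points. We know of no earlier estimate of (1) for general $R$.

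## 3 The error of a general $R$-estimator

### 3.1 An operator that separates the orders

Define

$$(Ag)(m)=\Big(1-\frac md\Big)g(m)+\frac md\,g(m-1).$$

This operator describes setting one random input coordinate to $1$. It is a contraction for $\|\cdot\|_\infty$. The identity $m\big[\binom mr-\binom{m-1}r\big]=r\binom mr$ gives

$$A\phi_r=\lambda_r\phi_r\qquad(0\le r\le d).\tag{2}$$

Each order thus has its own eigenvalue, and the target $\phi_d$ has eigenvalue $0$.

**Lemma 2.** *If $F\in W$ and $F(\lambda_r)=0$ for all $r\in R$, then $|F(0)|\le\|F\|_W\operatorname{err}(R)$.*

*Proof.* For every $g\in V$, (2) gives $F(A)(\phi_d-g)=F(0)\phi_d$. The operator $F(A)$ has norm at most $\|F\|_W$. ∎

This use of $W$ is familiar from Schäffer's problem on inverses of contractions (Gluskin et al., 1994; Szehr and Zarouf, 2017).

### 3.2 Bounds for every set of orders

The following is our main result.

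**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge2$ and all $R\subseteq\{0,\dots,d-1\}$ containing $0$,*

$$\frac1{30}\,\frac{\Pi}{\sqrt{1+v}}\ \le\ \operatorname{err}(R)\ \le\ Ce^{Cn\tau/d}\,\frac{\Pi}{\sqrt{1+v}}.$$

*Sketch of proof.* The lower bound applies Lemma 2 to a Blaschke product with zeros $\lambda_r$. For the upper bound, we write the residual at $m$ as a contour integral over the circle $|z-m|=m$. For $m\ge d/2$, the integrand has a convex phase on the upper and lower arcs, up to sign, and oscillation supplies the factor $1/\sqrt{1+v}$. The resulting bound deteriorates as $m$ decreases. We remove this deterioration by solving a shifted problem and multiplying by a suitable $\phi_a$, at a cost of $e^{Cn\tau/d}$. The full proof is in Appendices A.1 and A.2.

The two bounds match up to a constant whenever $n\sum_{r\in R} r=O(d^2)$. This covers every $R$ with at most $\sqrt d$ elements, however large they are, and every $R\subseteq[0,d^{2/3}]$. The constant $C$ from our proof is large. The next theorem is fully explicit and remains informative for dense $R$.

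**Theorem 2.** *Write $R=\{0=r_0<r_1<\dots<r_n\}$. Then*

$$\frac1{\sqrt{d+1}}\prod_{j=0}^n\frac{d-r_j}{\sqrt{(d-j)(d+j+1)}}\ \le\ \operatorname{err}(R)\ \le\ \prod_{r\in R}\sqrt{\frac{d-r}{d+r+1}}\ \le\ \min\{e^{-\tau},\sqrt\Pi\}.$$

The proof, in Appendix B, goes through the least-squares problem.

For $R=\{0,\dots,n\}$, use $(d-j)(d+j+1)\le d^2e^{1/d-j^2/d^2}$ in the lower bound. This gives $\operatorname{err}(R)\ge\Pi e^{n^3/6d^2}/\sqrt{e(d+1)}$. Here $n\tau/d\asymp n^3/d^2$, so the exponential correction in Theorem 1 is needed and its exponent has the right order.

Together the two theorems say which sets of orders suffice.

**Corollary 1 (A Müntz theorem for max pooling).** *Along any sequence of pairs $(d,R)$:*

1. *$\operatorname{err}(R)\to0$ if and only if $\prod_{r\in R}(1-r/d)\to0$.*
2. *If $\max R\le d/2$, this is equivalent to $\frac1d\sum_{r\in R}r\to\infty$.*
3. *If $\Pi\to0$ and $|R|=o(d)$, then $\operatorname{err}(R)=\Pi^{1+o(1)}$.*

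*Proof.* Put $\Lambda=\log(1/\Pi)$. Since $v\le\tau\le\Lambda$,

$$\frac{e^{-\Lambda}}{30\sqrt{1+\Lambda}}\le\operatorname{err}(R)\le\min\big\{e^{-\Lambda/2},\ Ce^{-\Lambda(1-Cn/d)}\big\}.$$

This proves the first and third claims. If $\max R\le d/2$, then also $\Lambda\le2\tau$, which proves the second. ∎

## 4 The limit of $\operatorname{err}(R)$ for small pools

Suppose that every order is $o(d)$ and that $\tau\to t$. Then $\Pi\to e^{-t}$ and $v\to t$, so Theorem 1 shows that the error depends only on $t$ up to a constant factor. In fact the constant factor does not depend on $R$ either. For $t>0$, let

$$U_t(w)=\exp\Big(-t\,\frac{1+w}{1-w}\Big),\qquad \mathcal E(t)=\sup\big\{|F(0)|:F\in W\cap U_tH^2,\ \|F\|_W\le1\big\}.$$

**Theorem 3.** *If $d\to\infty$, $\max R=o(d)$ and $\frac1d\sum_{r\in R}r\to t\in(0,\infty)$, then $\operatorname{err}(R)\to\mathcal E(t)$. Moreover, $\mathcal E(t)\asymp e^{-t}/\sqrt{1+t}$, and*

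$$\mathcal E(t)\le\frac1{1+\cosh\sqrt{8t}},\tag{3}$$

*with equality whenever $\pi^2/(8t)$ is an integer.*

*Sketch of proof.* Near $m=d$, the operator $A$ converges to a shift, and the Blaschke product with zeros $\lambda_r$ converges to $U_t$. Lemma 2 then gives one inequality. For the other, we show that every limit of optimal dual vectors in (1) is divisible by $U_t$. The bound (3) comes from Chebyshev polynomials, and equality comes from an integrated theta function. The full proof is in Appendix A.3.

For example, take any set of orders that are $o(d)$ and add up to $(\pi^2/8+o(1))d$. It may consist of about $\frac\pi2\sqrt d$ consecutive orders, or of about $\log d$ orders near $d/\log d$. In every case the optimal error tends to $1/(1+\cosh\pi)\approx0.0794$.

## 5 Analysis

We give three consequences, for pooling, for Boolean functions and for probabilities of unions.

### 5.1 Choosing the orders

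Let $d$ be a power of two. The tree of pairwise maxes passes through the orders $1,2,4,\dots,d/2$. For these orders $\Pi>\prod_{j\ge1}(1-2^{-j})>0.288$ and $v<1$. By Theorem 1, the error stays above $1/150$ for every $d$, even when all subpools of these orders are available.

Much smaller pools succeed if there are enough distinct sizes. By Theorem 2, any orders with sum at least $d\log(1/\epsilon)$ give error at most $\epsilon$. Using only odd orders costs a factor of $\sqrt2$ in the largest order needed for a given limiting error. The square orders $1,4,\dots,J^2\le d/2$ give vanishing error exactly when $J^3/d\to\infty$.

### 5.2 The approximate degree of OR

**Corollary 2.** *For $n<d$ with $n\le2d^{2/3}$, the best degree-$n$ approximation to OR on $\{0,1\}^d$ has error*

$$\asymp\frac{e^{-n^2/2d}}{1+n/\sqrt d}.$$

*For $1\le\log(1/\epsilon)\le d^{1/3}$, the least degree that achieves error at most $\epsilon$ is*

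$$\sqrt{2d\big(\log\tfrac1\epsilon-\tfrac12\log\log\tfrac1\epsilon+O(1)\big)}.$$

*Proof.* We may assume $d\ge64$, so that $2d^{2/3}\le d/2$. For $R=\{0,\dots,n\}$ we then have $\log\Pi=-n^2/2d+O(1)$, $1+v\asymp1+n^2/d$ and $n\tau/d=O(1)$. Theorem 1 gives the first claim.

The least degree $n$ in the second claim is positive, and it is at most $2d^{2/3}$ by the bound $e^{-\tau}$. Our estimate changes by a bounded factor between $n-1$ and $n$. Hence $n^2/2d+\log(1+n/\sqrt d)=\log(1/\epsilon)+O(1)$, which gives the stated formula. ∎

### 5.3 Inclusion–exclusion with gaps

Consider $d$ events, and suppose we know the probability of the union of any $r$ of them, for each $r\in R^+$. Bounds that use a prescribed set of orders are called Bonferroni-type inequalities (Galambos and Simonelli, 1996).

The least worst-case error in estimating the probability of the full union is exactly $\operatorname{err}(R)$. Taking expectations of an optimal estimator achieves this error. Conversely, let $\psi$ be optimal in (1). Since $\|\psi\|_1=1$ and $\psi\perp\phi_0$, twice its positive and negative parts are probability distributions. Draw $m$ from either one, and let a uniformly random set of $m$ events fail. The two systems give the same data, and their full unions differ in probability by $2\operatorname{err}(R)$.

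Theorems 1–3 therefore extend approximate inclusion–exclusion to arbitrary sets of orders.

## 6 Conclusion

We asked which pool sizes suffice to approximate a larger max pool, and found that the deciding quantity is $\prod_{r\in R}(1-r/d)$. After a variance correction, it gives the optimal error up to constant factors over a wide range. For small pools only the sum of the sizes survives in the limit.

Two things remain undetermined. For general $R$ of positive density, we know the exponent of the error only to within a factor of two, although Theorem 2 gives it exactly for initial segments. We also have a closed form for $\mathcal E(t)$ only at the points $t=\pi^2/(8L)$, $L=1,2,\dots$

## A Proofs

### A.1 Proof of the lower bound in Theorem 1

Let

$$B(w)=\prod_{r\in R^+}\frac{\lambda_r-w}{1-\lambda_rw},\qquad F_R(w)=(1-w)^2B(w).$$

Then $F_R\in W$ vanishes at $\lambda_r$ for every $r\in R$, including $\lambda_0=1$, and $F_R(0)=\Pi$. By Lemma 2 it suffices to show that $\|F_R\|_W\le30\sqrt{1+v}$.

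On $|w|=1$ we have $|B|=1$ and $wB'/B=\sum_{r\in R^+}P_{\lambda_r}$, where $P_\lambda=(1-\lambda^2)/|w-\lambda|^2$. Since $|w-\lambda|^2=(1-\lambda)^2+\lambda|1-w|^2$,

$$|1-w|^2P_\lambda\le\frac{4(1-\lambda)}{1+\lambda},\qquad |1-w|^2\,|P_\lambda-1|\le\frac{8\lambda}{1-\lambda}.\tag{4}$$

Use the first bound when $\lambda\ge1/2$ and the second when $\lambda<1/2$. In both cases the right side is at most $32\lambda(1-\lambda)$. Put $s=\#\{r\in R:\lambda_r<1/2\}$ and $\ell=1+8v$. On the circle we obtain

$$|F_R|\le4,\qquad |wF_R'-sF_R|\le4+32v=4\ell.$$

Let $a_j$ be the coefficients of $F_R$. By Cauchy–Schwarz and Parseval,

$$\|F_R\|_W^2\le\sum_{j\in\mathbb Z}\frac1{1+j^2/\ell^2}\cdot\sum_{j\ge0}|a_j|^2\Big(1+\frac{(j-s)^2}{\ell^2}\Big)\le32(1+\pi\ell)\le900(1+v).\qquad∎$$

### A.2 Proof of the upper bound in Theorem 1

We use van der Corput's lemma (Stein, 1993, Chapter VIII): if $\Phi$ is smooth and real, and $\Phi''\ge\mu>0$ on an interval $J$, then $|\int_Je^{i\Phi}|\le8\mu^{-1/2}$.

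Building an extremal function from a contour integral of a reciprocal Blaschke product follows Newman (1976). Damping the integrand by $1-w^2$ at the two degenerate points of the phase is a device used by Szehr and Zarouf (2017).

**Lemma 3.** *There are absolute constants $C_0,K\ge1$ such that, for every $d\ge1$ and every $R$, some $p\in\phi_d+\operatorname{span}\{\phi_r:r\in R^+\}$ satisfies*

$$|p(m)|\le C_0\frac{\Pi}{\sqrt{1+v}}\,e^{K\tau(d-m)/d}\qquad(0\le m\le d).$$

*Proof.* **Construction.** Put $R^*=R^+\cup\{d\}$ and $\bar\tau=\tau+1=\sum_{r\in R^*}r/d$. For $r\in R^*$ put $y_r=1/d-1/r\le0$. Define

$$\Psi_m(z)=\prod_{j=m+1}^d\Big(1-\frac zj\Big)\prod_{r\in R^*}\frac{1-y_rz}{1-z/r},\qquad h(z)=1-\Big(1-\frac zd\Big)^2.$$

At an integer $z=r\in\{1,\dots,d\}$, the first product equals $\phi_r(m)$. The sum of the residues of $\Psi_mh/d$ is therefore

$$I(m)=\sum_{r\in R^*}c_r\phi_r(m),$$

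with real $c_r$ that do not depend on $m$. At $z=d$ we have $h=1$ and $(1-y_rd)/(1-d/r)=-1/\lambda_r$ for $r\in R^+$. Hence $c_d=(-1)^{n+1}/\Pi$. We take $p=I/c_d$, and note that $p(0)=0$.

Fix $m\ge1$ and write $\kappa=(d-m)/d$. It suffices to prove, with absolute constants,

$$|I(m)|\le\frac{C_1e^{K\bar\tau\kappa}}{\sqrt{1+v}}.\tag{5}$$

The poles with $r>m$ cancel against the first product, so

$$I(m)=\frac1{2\pi i}\oint_{|z-m|=m}\Psi_m(z)h(z)\frac{dz}d.\tag{6}$$

This circle lies in the disc $|z-d|\le d$, where $|h|\le2$. In particular $|I(m)|\le2\max|\Psi_m|$, the maximum being taken over the circle.

**The modulus on the circle.** Write $z=m(1-w)$ with $w=e^{i\theta}$. The quantity $u=|z|^2=2m\operatorname{Re}z$ increases from $0$ to $4m^2$ as $\theta$ goes from $0$ to $\pi$. For real $y$,

$$|1-yz|^2=1+uy(y-1/m).\tag{7}$$

Put $b=1/m-1/d\ge0$ and $\omega_j=\frac1j(\frac1m-\frac1j)$. Then (7) gives

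$$|1-z/j|^2=1-u\omega_j,\qquad |1-y_rz|^2=|1-z/r|^2+ub\Big(\frac2r-\frac1d\Big).\tag{8}$$

Factor $\Psi_m=\Psi^-\Psi^+$, where

$$\Psi^-=\prod_{\substack{m<j\le d\\ j\notin R^*}}\Big(1-\frac zj\Big),\qquad \Psi^+=\prod_{\substack{r\in R^*\\ r\le m}}\frac{1-y_rz}{1-z/r}\ \prod_{\substack{r\in R^*\\ r>m}}(1-y_rz).$$

We have $\omega_j>0$ for $j>m$ and $\omega_j\le0$ for $j\le m$. By (7) and (8), $|\Psi^-|$ is at most $1$ and nonincreasing in $u$, while $|\Psi^+|$ is nondecreasing in $u$.

Set

$$\gamma_r=\frac{2bur}{r^2+u\max\{1-r/m,0\}}.$$

By (8), the squared modulus of the factor of $\Psi^+$ indexed by $r$ is at most $e^{\gamma_r}$ if $r\le m$. It is at most $e^{\gamma_r-u\omega_r}$ if $r>m$. Thus

$$|\Psi^+|^2\le\exp\sum_{r\in R^*}\gamma_r,\qquad |\Psi_m|^2\le\exp\Big(\sum_{r\in R^*}\gamma_r-u\sum_{j=m+1}^d\omega_j\Big).\tag{9}$$

The denominator of $\gamma_r$ is at least $u/4$. For $r>m$ this follows from $u\le4m^2$. For $r\le m$, the same inequality shows that the denominator is at least $u(1-r/2m)^2$. Consequently

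$$\gamma_r\le b\min\{8r,\,2u/r\},\qquad \sum_{r\in R^*}\gamma_r\le8\bar\tau\,\frac{d-m}m.\tag{10}$$

**The case $m<d/2$.** Let $M=e^{12}$. We claim that $|\Psi_m|\le e^{4M\bar\tau}$ on the circle. For $m\ge d/M$ this follows from (9) and (10), and at $u=0$ it is trivial.

Otherwise put $Y=\sqrt{ud/(Mm)}>\sqrt u$. The orders are distinct positive integers and $b\le1/m$. So (10) gives the following bounds for sums over $r\in R^*$:

$$\sum_{r\le\sqrt u}\gamma_r\le\frac{8u}m,$$

$$\sum_{\sqrt u<r\le Y}\gamma_r\le\frac{2u}m\Big(1+\log\frac Y{\sqrt u}\Big)=\frac um\Big(\log\frac dm-10\Big),$$

$$\sum_{r>Y}\gamma_r\le\frac{2u}{mY^2}\sum_{r\in R^*}r=2M\bar\tau.$$

On the other hand,

$$u\sum_{j=m+1}^d\omega_j\ge\frac um\Big(\log\frac{d+1}{m+1}-1\Big)\ge\frac um\Big(\log\frac dm-2\Big).$$

This cancels the first two sums in (9), leaving $|\Psi_m|^2\le e^{2M\bar\tau}$. The claim follows. Since $\kappa>1/2$ and $\sqrt{1+v}\le e^{\bar\tau}$, we obtain (5) with $K=8M+2$.

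**The case $m\ge d/2$.** Here (9) and (10) give $|\Psi_m|\le|\Psi^+|\le e^{8\bar\tau\kappa}$. This proves (5) when $v\le1$, so assume $v>1$. On the circle,

$$h(z)=\frac{m^2}{d^2}(1-w^2)+\frac{2\kappa z}d.$$

The second term contributes at most $4\kappa e^{8\bar\tau\kappa}\le4e^{9\bar\tau\kappa}/\bar\tau$ to (6). This is within the bound (5), because $\bar\tau\ge1+v$. Since $1-w^2=-2iw\sin\theta$, conjugation symmetry shows that the first term contributes at most

$$\frac2\pi\Big|\int_0^\pi|\Psi^-|\,|\Psi^+|\,\sin\theta\ e^{i\Phi(\theta)}\,d\theta\Big|,\qquad \Phi=\arg(w^2\Psi_m).\tag{11}$$

All zeros and poles of $\Psi_m$ are real, so $\Phi$ has a smooth branch on $(0,\pi)$. A zero or pole at $z_0$ gives a factor $(w-\xi)^{\pm1}$ with $\xi=1-z_0/m$, and

$$\frac{d^2}{d\theta^2}\arg(e^{i\theta}-\xi)=\frac{\xi(\xi^2-1)\sin\theta}{|e^{i\theta}-\xi|^4}.$$

There are three kinds of factor, and each makes a nonnegative contribution to $\Phi''$:

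- A zero at $j\in(m,d)$ has $\xi\in(-1,0)$, because $d\le2m$.
- A pole at $r\in(0,m]$ has $\xi\in[0,1)$, and enters with a minus sign.
- A zero at $1/y_r$, for $r\in R^+$, has $\xi=1+qd/m$, where $q=r/(d-r)$.

In the last case $q\le\xi-1\le2q$, so the contribution is at least

$$\frac{\xi(\xi-1)}{(\xi+1)^3}\sin\theta\ge\frac q{8(1+q)^2}\sin\theta=\frac{\lambda_r(1-\lambda_r)}8\sin\theta.$$

Summing gives $\Phi''\ge(v/8)\sin\theta$.

By the monotonicity established above, each set

$$J(s_1,s_2,s_3)=\{\theta\in(0,\pi):|\Psi^-|>s_1,\ |\Psi^+|>s_2,\ \sin\theta>s_3\}$$

is an interval. On it, van der Corput's lemma gives $|\int_Je^{i\Phi}|\le8(vs_3/8)^{-1/2}$. The integral in (11) is the integral of $\int_Je^{i\Phi}$ over $s_1,s_3\in(0,1)$ and $s_2\in(0,e^{8\bar\tau\kappa})$. Its modulus is therefore at most $16\sqrt8\,e^{8\bar\tau\kappa}/\sqrt v$. This proves (5) and the lemma. ∎

**Removing the growth in $d-m$.** The upper bound is trivial for $R=\{0\}$. Otherwise let $a=\lceil2K\tau\rceil\ge1$.

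Suppose first that $a>d/2$. Then either $d\le3$ or $\tau>d/(8K)$. Since $n\ge\tau$, in both cases $d\le3+64K^2n\tau/d$. Also $\Pi\ge d!/d^d\ge e^{-d}$ and $\sqrt{1+v}\le e^d$. Hence $\operatorname{err}(R)\le1\le e^{2d}\Pi/\sqrt{1+v}$, which is a bound of the required form.

Now suppose that $a\le d/2$. Apply Lemma 3 in dimension $d'=d-a$ to

$$R'=\{0\}\cup\{r-a:r\in R,\ r>a\},$$

and mark the resulting objects with primes. Define $p(m)=\phi_a(m)p'(m-a)$ for $m\ge a$, and $p(m)=0$ for $m<a$. For $r>a$ and $m\ge a$ we have $\phi_a(m)\phi'_{r-a}(m-a)=\phi_r(m)$. Since $p'$ does not use $\phi'_0$, it follows that $p\in\phi_d+V$.

We have $\tau'\le\tau$ and $d'\ge d/2$. So for $m\ge a$,

$$\phi_a(m)=\prod_{j=m+1}^d\Big(1-\frac aj\Big)\le e^{-a(d-m)/d}\le e^{-K\tau'(d-m)/d'}.$$

This cancels the exponential factor in Lemma 3, and gives $\operatorname{err}(R)\le C_0\Pi'/\sqrt{1+v'}$.

Finally, put $\eta=na/d\le1+2Kn\tau/d$. Then

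$$\Pi'\le\prod_{r\in R^+}\frac{d-r}{d-a}=\Pi\Big(1-\frac ad\Big)^{-n}\le e^{2\eta}\Pi,\qquad v'\ge\sum_{r\in R^+}\frac{(r-a)(d-r)}{d^2}\ge v-\eta.$$

Thus $1+v\le e^\eta(1+v')$, and $\operatorname{err}(R)\le C_0e^{5\eta/2}\Pi/\sqrt{1+v}$. ∎

### A.3 Proof of Theorem 3

Write $U=U_t$. Its boundary values have modulus one except at $w=1$, and $U(0)=e^{-t}$. Let $B$ and $F_R$ be as in Appendix A.1. We have

$$\frac{\lambda_r-w}{1-\lambda_rw}=1-\frac rd\cdot\frac{1+w}{1-\lambda_rw}.$$

The hypotheses therefore give $B\to U$ pointwise on the closed disc with $1$ removed. By dominated convergence, $F_R\to(1-w)^2U$ in $H^2$. By (4), $\|F_R'\|_2\le4+4\tau$. So the coefficients of $F_R$ beyond index $N$ have absolute sum $O(N^{-1/2})$, uniformly along the sequence. Hence

$$F_R\to(1-w)^2U\quad\text{in }W.\tag{12}$$

For $0<\rho<1$ let $Q_\rho=(1-w)/(1-\rho w)$. It satisfies $Q_\rho(0)=1$, $\|Q_\rho\|_W=2$ and $(1-w)(1-Q_\rho)=(1-\rho)wQ_\rho$. Multiples of $1-w$ are dense among the functions in $W$ that vanish at $1$. It follows that, as $\rho\to1$,

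$$Q_\rho^4F\to F\ \text{ in }W\qquad\text{whenever }F\in W\text{ and }F(1)=0.\tag{13}$$

**The lower limit.** This step includes a direct proof of the case we need of the description of primary ideals of $W$ (Kahane, 1973).

Let $F=UG\in W$ with $G\in H^2$ and $\|F\|_W\le1$. Since $|G(w)|\le\|G\|_2(1-|w|^2)^{-1/2}$, taking a radial limit gives $F(1)=0$. On the circle,

$$(1-w)^2G=F\cdot w^2\,\overline{(1-w)^2U}.$$

Both factors on the right have absolutely convergent Fourier series, and the left side is in $H^2$. Hence $(1-w)^2G\in W$.

Put $H=(1-w)^2G/(1-\rho w)^4\in W$. By (12), $HF_R\to Q_\rho^4F$ in $W$. Lemma 2 applied to $HF_R$ gives

$$|F(0)|\le\|Q_\rho^4F\|_W\,\liminf\operatorname{err}(R).$$

Letting $\rho\to1$ and using (13), we get $\liminf\operatorname{err}(R)\ge\mathcal E(t)$.

**The upper limit.** Index vectors by $k=d-m$, pad them with zeros, and identify sequences with power series. Then $\phi_d$ becomes the unit vector $e_0$, and

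$$(A^\top\psi)_k=\frac kd\psi_k+\Big(1-\frac{k-1}d\Big)\psi_{k-1},\qquad\psi_{-1}=0.\tag{14}$$

The operator $A^\top$ is an $\ell_1$ contraction that preserves $V^\perp$. For each fixed $j$, $(A^\top)^je_0\to e_j$ in $\ell_1$.

Let $q_d$ be the orthogonal projection of $e_0$ onto $V^\perp$. Equation (15) in Appendix B gives $\|q_d\|_2\le e^{-\tau}$. We claim that $q_d\to e^{-t}U$ in $H^2$.

Fix $\rho$, let $G_d=F_R/(1-\rho w)^2$, and put $\chi_d=G_d(A^\top)e_0$. By (2), $\chi_d\perp V$, and so

$$\langle q_d,\chi_d\rangle=\langle e_0,\chi_d\rangle=G_d(0)=\Pi\to e^{-t}.$$

By (12) and the properties of $A^\top$, we have $\chi_d\to Q_\rho^2U$ in $\ell_1$. Also $Q_\rho^2U\to U$ in $H^2$ as $\rho\to1$. Thus $\langle q_d,U\rangle\to e^{-t}$. Expanding $\|q_d-e^{-t}U\|_2^2$ and using $\|U\|_2=1$ proves the claim.

Now let $\psi_d$ be optimal in (1). Pass to a subsequence on which $\operatorname{err}(R)$ tends to its upper limit and $\psi_d$ converges coefficientwise to some $F$. Then $\|F\|_W\le1$ and $F(0)=\limsup\operatorname{err}(R)$. For $j\ge1$,

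$$\langle(A^\top)^j\psi_d,q_d\rangle=\langle(A^\top)^j\psi_d,e_0\rangle=\langle\psi_d,A^je_0\rangle=0.$$

By (14), the bounded sequence $(A^\top)^j\psi_d$ converges coefficientwise, and hence weakly in $H^2$, to $w^jF$. Since $q_d$ converges in norm, $\langle w^jF,U\rangle=0$ for all $j\ge1$. This says that $F\overline U$ has no negative Fourier coefficients, so $F\in UH^2$. Therefore $\limsup\operatorname{err}(R)=F(0)\le\mathcal E(t)$.

**Estimates for $\mathcal E$.** We may now compute $\mathcal E(t)$ along $R=\{0,\dots,n\}$ with $n=\lfloor\sqrt{2td}\rfloor$. Here $n\tau/d\to0$, so Theorem 1 gives $\mathcal E(t)\asymp e^{-t}/\sqrt{1+t}$.

As in Linial and Nisan (1990), take the Chebyshev approximant

$$g(k)=T_n\Big(\frac{d+1-2k}{d-1}\Big)\Big/\Big(1+T_n\Big(\frac{d+1}{d-1}\Big)\Big).$$

Its error is the reciprocal of the denominator, and the denominator tends to $1+\cosh\sqrt{8t}$. This proves (3).

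**Equality in (3).** Suppose that $L=\pi^2/(8t)$ is an integer, and put $\alpha=\pi/\sqrt L=\sqrt{8t}$. We use a witness supported on shifted squares, in the spirit of Špalek (2008):

$$F(w)=\sum_{j\in\mathbb Z}(-1)^j\,\frac{1-w^{1+Lj^2}}{1+Lj^2}.$$

The partial fraction expansions of $1/\sinh$ and $\coth$ give

$$F(0)=\frac\alpha{\sinh\alpha},\qquad\|F\|_W=\frac\alpha{\sinh\alpha}+\alpha\coth\alpha.$$

Their ratio is $1/(1+\cosh\alpha)$, so it remains to show that $F\in UH^2$.

For $0<s\le1$, Poisson summation gives

$$-F'(e^{-s})=\sum_{j\in\mathbb Z}(-1)^je^{-Lsj^2}=\sqrt{\frac\pi{Ls}}\sum_{j\in\mathbb Z}e^{-\pi^2(j+1/2)^2/(Ls)}=O\big(s^{-1/2}e^{-2t/s}\big).$$

Since $F(1)=0$, integration yields $F(e^{-s})=O(e^{-2t/s})$.

Regard $F/U=e^{t\zeta}F$ as a function of $\zeta=(1+w)/(1-w)$ on the closed right half-plane. It is continuous there, analytic inside, and $O(e^{t|\zeta|})$. It is bounded on the imaginary axis. It is also bounded on the positive real axis, because $w=e^{-s}$ corresponds to $\zeta=\coth(s/2)\le1+2/s$. By the Phragmén–Lindelöf principle in each of the two quadrants, it is bounded on the half-plane. Hence $F/U\in H^2$. ∎

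## B The $L_2$ problem on the vertices

Let $\delta$ be the Euclidean distance from $\phi_d$ to $V$ in $\mathbb R^{\{0,\dots,d\}}$. We show that

$$\prod_{j=0}^n\frac{(d-r_j)^2}{(d-j)(d+j+1)}\le\delta^2\le\prod_{r\in R}\frac{d-r}{d+r+1}\le\min\{e^{-2\tau},\Pi\}.\tag{15}$$

Theorem 2 follows, because $\delta/\sqrt{d+1}\le\operatorname{err}(R)\le\delta$. The last inequality in (15) holds factor by factor, using $(1-y)/(1+y)\le e^{-2y}$ for $0\le y\le1$.

Let $Z_N$ be the Gram determinant of $(\phi_r)_{r\in R}$ restricted to $\{0,\dots,N\}$. Adjoin the unit vector $\phi_d$ to this family on $\{0,\dots,d\}$. Orthogonalizing it last shows that the enlarged Gram determinant is $\delta^2Z_d$. Orthogonalizing it first shows that the same determinant is $Z_{d-1}$. Thus $\delta^2=Z_{d-1}/Z_d$.

The vector $Ag$ does not depend on $g(d)$. So $D=dA$ defines a map from $\mathbb R^{\{0,\dots,d-1\}}$ to $\mathbb R^{\{0,\dots,d\}}$, with

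$$(Dg)(m)=(d-m)g(m)+mg(m-1),\qquad(D^\top g)(m)=(d-m)g(m)+(m+1)g(m+1).$$

On a polynomial of degree $j\le d-1$, these maps preserve the degree and multiply the leading coefficient by $d-j$ and $d+j+1$, respectively. The symmetric matrix $G=D^\top D$ therefore has eigenvalues

$$g_j=(d-j)(d+j+1),\qquad g_0>g_1>\dots>g_{d-1}>0,$$

and its first $j+1$ eigenvectors span the polynomials of degree at most $j$.

Let $\mu_0\ge\dots\ge\mu_n$ be the eigenvalues of the compression of $G$ to the restriction of $V$ to $\{0,\dots,d-1\}$. Taking the Gram determinant of the vectors $D\phi_r=(d-r)\phi_r$ gives

$$Z_{d-1}\prod_{j=0}^n\mu_j=Z_d\prod_{r\in R}(d-r)^2,\qquad\text{so}\qquad\delta^2=\prod_{j=0}^n\frac{(d-r_j)^2}{\mu_j}.$$

Cauchy interlacing gives $\mu_j\le g_j$. The vectors $\phi_{r_0},\dots,\phi_{r_j}$ span a $(j+1)$-dimensional space of polynomials of degree at most $r_j$, so the Courant–Fischer theorem gives $\mu_j\ge g_{r_j}$. Substituting these two bounds proves (15). ∎
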